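# How many compact relaxations does the perfect matching problem need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perfect matching polytope has no compact extended formulation, but Eisenbrand and Ventura showed that its constraints which are active at a given matching have one. We ask how many compact relaxations must be solved if each is chosen from the primal solutions and values of the earlier ones, with no other access to the costs. Consider 0/1 costs on $n$ nodes and relaxations by odd cut inequalities. With extended formulations of size $n^d$, $5\le d\le n$, the answer is $\Theta(\log n/\log d)$. With a fixed number $r$ of programs, size $2^{O(n^{1/r}\log n)}$ suffices and size $2^{\Omega(n^{1/r})}$ is necessary. For arbitrary nonnegative relaxations of size $s\ge n$, solved to additive accuracy $1/s$, we show that $\Omega(\log n/\log\log s)$ programs are necessary.

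*Keywords:* matching, compact linear programming, extended formulations, cutting planes.

## 1. Introduction

Let $K_n=(V,E)$ be the complete graph on an even number of nodes, with edge costs $c\in\mathbb R^E_+$. We write $\operatorname{opt}(c)$ for the least cost of a perfect matching. Edmonds [6] proved that the convex hull $P(n)$ of the characteristic vectors $\chi^M$ of perfect matchings is given by

$$
x\ge 0,\qquad x(\delta(v))=1\quad (v\in V),\qquad x(\delta(U))\ge 1\quad (U\subset V,\ |U|\text{ odd}). \tag{1}
$$

The *size* of a polyhedron $Q$ is the least number of inequalities in a linear system whose solution set has $Q$ as a linear image. Equations are not counted. Answering a question of Yannakakis [17], Rothvoß [14] showed that $P(n)$ has size $2^{\Omega(n)}$.

Several small programs can do what one cannot. Barahona [2] reduced matching to $O(|E|^2\log n)$ compact linear programs. Eisenbrand and Ventura [7] gave a formulation of size $O(n^3)$ for the constraints of (1) that are active at a given matching, and derived from it another reduction to polynomially many programs; see also [16]. The cutting plane algorithm of Chandrasekaran, Végh and Vempala [4], revised in [5], takes $O(n\log n)$ iterations. These results leave open whether two compact relaxations, or any constant number, could be enough. The theorem of Rothvoß does not exclude this, because the second relaxation may depend on the solution of the first.

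The question has to be asked about relaxations. Other linear programs can simulate a matching algorithm [1], and the optimum is even a difference of the values of two fixed compact programs [18]. We use the following model.

A *relaxation* is a polyhedron $Q$ with $P(n)\subseteq Q\subseteq\mathbb R^E_+$. For a family $\mathcal F$ of odd sets, the *odd cut relaxation* $Q(\mathcal F)$ is defined by (1) with the odd cut inequalities restricted to $U\in\mathcal F$. The family may be exponentially large even when the size of $Q(\mathcal F)$ is small.

A *method of size $s$* is a deterministic rule that names, in round $t$, a relaxation $Q_t$ of size at most $s$. A solver of *accuracy* $\eta\ge0$ answers with a point $x_t\in Q_t$ and a number $v_t$ such that

$$
v_t\ \le\ \min\{c^Tx\mid x\in Q_t\}\ \le\ c^Tx_t\ \le\ v_t+\eta. \tag{2}
$$

The solver is *exact* if $\eta=0$. The choice of $Q_t$ may depend in any way on $n$ and the earlier answers, with no limit on computation. Like a separation routine, the method sees neither $c$ nor dual solutions. An example is the cutting plane loop with the separation algorithm of Padberg and Rao [13].

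A method *succeeds in $r$ rounds* if, for all $c\in\{0,1\}^E$ and all answers satisfying (2), the first $r$ answers determine $\operatorname{opt}(c)$. This amounts to finding the matching number of the graph formed by the edges of cost zero.

We prove three results.

- For odd $k\ge3$ and integer costs at most $C$, $\lceil\log_k(nC)\rceil$ odd cut relaxations of size $n^{k+2}$ yield the optimum (Corollary 3.2).
- For $s\ge n$, a method of size $s$ with odd cut relaxations and an exact solver can succeed in $r$ rounds only if $\log s=\Omega(n^{1/r})$. For size $n^d$ with $5\le d\le n$, the least number of rounds is $\Theta(\log n/\log d)$ (Theorem 4.5 and Corollary 4.6).
- For $s\ge n$, a method of size $s$ with arbitrary relaxations and accuracy $1/s$ can succeed in $r$ rounds only if $\log s=\Omega(n^{1/(13r)})$ (Theorem 5.5).

Thus a bound of the form $2^{n^{\Omega(1)}}$ survives any constant number of rounds. Among compact odd cut relaxations, those built from active constraints need the fewest rounds up to a constant factor.

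The upper bound uses the flows of [7] and extends the familiar fact that small odd sets approximate the matching polytope. The first lower bound uses a theorem of Sinha [15]. The second is proved directly, with ideas from [9, 10, 11] that are credited in Section 5. Logarithms have base 2 unless stated otherwise.

## 2. A compact formulation of the nearly active constraints

Linear images and additional equations do not increase size. The size of an intersection is at most the sum of the sizes.

Fix an odd $k\ge3$. For a perfect matching $M$, let $\mathcal F_k(M)$ consist of the odd sets $U$ with $|\delta(U)\cap M|<k$. This number is odd, so it is then at most $k-2$. The case $k=3$ gives the active constraints treated in [7].

**Proposition 2.1.** *If $\mathcal F=\mathcal F_k(M_1)\cup\dots\cup\mathcal F_k(M_L)$, then $Q(\mathcal F)$ has size at most $|E|+Ln^k$.*

*Proof.* Fix $M=M_i$. For $U\in\mathcal F_k(M)$, let $S$ be the set of nodes of $U$ whose mates lie outside $U$, and let $S'$ be the set of those mates. There are at most $n^{k-2}$ possible sets $S$. The sets $U$ belonging to a given $S$ are exactly the unions of $S$ with edges of $M$ that avoid $S\cup S'$.

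Contract $S$ to a source, $S'$ to a sink, and each other edge of $M$ to a node. These sets $U$ become the source sides of the source–sink cuts. For $x\ge0$, their inequalities therefore hold if and only if there is a flow of value 1 under the capacities $x$. Such a flow is described by conservation equations and fewer than $n^2$ inequalities $-x_e\le f_e\le x_e$. ∎

**Proposition 2.2.** *Let $\mathcal F$ be as above, and let $p$ be a convex combination of $\chi^{M_1},\dots,\chi^{M_L}$. For every $x\in Q(\mathcal F)$,*

$$
\Bigl(1-\frac1k\Bigr)x+\frac1k\,p\ \in\ P(n).
$$

*Proof.* Only the odd cut inequalities need checking. If $U\in\mathcal F$, both $x$ and $p$ satisfy the inequality. Otherwise every $M_i$ has at least $k$ edges in $\delta(U)$, so $p(\delta(U))/k\ge1$. ∎

For one matching and $k=3$, the relaxation is the optimality test of [7] with $x_e\ge0$ imposed on the edges of $M$ too. By Proposition 2.2, its value $v$ satisfies

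$$
c(M)-\operatorname{opt}(c)\ \le\ c(M)-v\ \le\ \tfrac32\bigl(c(M)-\operatorname{opt}(c)\bigr).
$$

So this program also measures the optimality gap of $M$ within a factor $3/2$.

## 3. Computing the optimum in logarithmically many rounds

Let $p_0$ be the characteristic vector of any perfect matching. In round $t$, write $p_{t-1}$ as a convex combination of at most $|E|+1$ perfect matchings, and let $Q_t$ be their relaxation from Proposition 2.1. On receiving $x_t$, put

$$
p_t=\Bigl(1-\frac1k\Bigr)x_t+\frac1k\,p_{t-1}.
$$

Proposition 2.2 gives $p_t\in P(n)$, so the method is well defined. It has size at most $n^{k+2}$.

**Proposition 3.1.** *For $c\in[0,C]^E$ and accuracy $\eta$,*

$$
c^Tp_t-\operatorname{opt}(c)\le \eta+\frac{nC}{2k^t}
\qquad\text{and}\qquad
0\le\operatorname{opt}(c)-v_t\le\frac{3\eta}{2}+\frac{3nC}{4k^t}.
$$

*Proof.* Put $g_t=c^Tp_t-\operatorname{opt}(c)\ge0$. Then $g_0\le nC/2$, and

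$$
g_t=\Bigl(1-\frac1k\Bigr)\bigl(c^Tx_t-\operatorname{opt}(c)\bigr)+\frac{g_{t-1}}k .
$$

Since $Q_t\supseteq P(n)$, we have $v_t\le\operatorname{opt}(c)$ and $c^Tx_t\le\operatorname{opt}(c)+\eta$. The first claim follows by induction.

From $g_t\ge0$ we get $\operatorname{opt}(c)-c^Tx_t\le g_{t-1}/(k-1)$. Together with $v_t\ge c^Tx_t-\eta$ and $k/(k-1)\le3/2$, this gives the second claim. ∎

**Corollary 3.2.** *Let $c\in\{0,\dots,C\}^E$, $\eta\le1/8$ and $k^r\ge nC$. Then $\operatorname{opt}(c)=\lceil v_r\rceil$, and every convex decomposition of $p_r$ into perfect matchings contains an optimal one. In particular, odd cut relaxations of size $2^{O(n^{1/r}\log n)}$ succeed in $r$ rounds.*

*Proof.* Both errors in Proposition 3.1 are below 1, and the costs of matchings are integers. For the last statement, take $C=1$ and the least odd $k\ge\max\{3,n^{1/r}\}$. ∎

This bounds the number of relaxations. We do not claim a better running time than that of the known matching algorithms.

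## 4. A lower bound for odd cut relaxations

An *odd partition* is a partition $\Pi$ of the nodes into classes of odd cardinality. Let $\delta(\Pi)$ be the set of edges that join different classes.

**Observation 4.1.** *Suppose that, against a given method, a solver can choose successively coarser odd partitions $\Pi_1,\dots,\Pi_r$ and give answers $(x_t,0)$ with $x_t\in Q_t$ and $x_t(\delta(\Pi_t))\le\eta$. Then the method does not succeed in $r$ rounds with accuracy $\eta$.*

Indeed, $\delta(\Pi_r)\subseteq\delta(\Pi_t)$ and $Q_t\subseteq\mathbb R^E_+$. Hence these answers satisfy (2) both for $c=0$ and for $c=\chi^{\delta(\Pi_r)}$. The optimum is 0 in the first case and at least 1 in the second.

The partitions will be found by contraction, starting from the partition $\Pi_0$ into singletons. If $\Pi$ has $m$ classes, let $Q/\Pi$ be the image of $Q$ under the map that sums the coordinates between each pair of classes.

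This image is a relaxation of $P(m)$, of no larger size than $Q$. To lift a perfect matching of the classes, realize it on one chosen node per class and match the other nodes within their classes. An odd partition of these $m$ contracted nodes defines an odd partition of $V$ coarser than $\Pi$.

Let $\operatorname{MAT}(\nu)$ be the convex hull of all matchings of $K_\nu$. By [6], it is described by $x\ge0$, $x(\delta(v))\le1$, and $x(E(U))\le(|U|-1)/2$ for odd $U$.

**Theorem 4.2 (Sinha [15]).** *There is a constant $0<\alpha<1$ such that, for $2/\nu\le\varepsilon\le1$, every polytope $R$ with $\operatorname{MAT}(\nu)\subseteq R\subseteq(1+\varepsilon)\operatorname{MAT}(\nu)$ has size at least $\binom{\nu}{\lfloor\alpha/\varepsilon\rfloor}$.*

Say that $Q$ *enforces* $U$ if $x(\delta(U))\ge1$ is valid for $Q$. A small relaxation enforces few sets of each cardinality.

**Lemma 4.3.** *Let $Q$ be a relaxation of $P(m)$ of size at most $s$, and let $t$ be odd with $2/\alpha\le t\le m/10$. The fraction $f$ of $t$-element sets enforced by $Q$ satisfies*

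$$
f\le 2ms\,(t/m)^{\alpha t/4}.
$$

*Proof.* Assume $f>0$, and take $\lceil m/f\rceil$ copies of $Q$ under independent random permutations of the nodes. A fixed $t$-set is enforced by no copy with probability at most $e^{-m}$. There are at most $2^m$ such sets. So some choice of copies has an intersection that contains $P(m)$, enforces all $t$-sets, and has size at most $2ms/f$.

Add the degree equations, and fix $(t-1)/2$ disjoint edges to the value 1. Let $N$ be half of the remaining nodes, so that $\nu=|N|=(m-t+1)/2\ge0.45m$. Let $R$ be the projection onto the edges within $N$. Every matching of $N$ extends to a perfect matching containing the fixed edges, so $\operatorname{MAT}(\nu)\subseteq R$.

An odd $U\subseteq N$ with $|U|\le t$ can be enlarged to a $t$-set by adding fixed edges, and this does not change its cut value. Hence $x(E(U))\le(|U|-1)/2$ on $R$. For larger odd $U$, the degree constraints give

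$$
x(E(U))\le |U|/2\le(1+1/t)(|U|-1)/2 .
$$

Thus $R\subseteq(1+1/t)\operatorname{MAT}(\nu)$. By Theorem 4.2,

$$
2ms/f\ \ge\ (\nu/t)^{\lfloor\alpha t\rfloor}\ \ge\ (m/t)^{\alpha t/4},
$$

where we used $\nu/t\ge\sqrt{m/t}$ and $\lfloor\alpha t\rfloor\ge\alpha t/2$. ∎

**Lemma 4.4.** *Let $Q$ be a relaxation of $P(m)$ of size at most $s$. Let $K\ge8/\alpha$ be odd, and suppose that*

$$
m\ge10K,\qquad (m/K)^{\alpha K/8}>2m^2s. \tag{3}
$$

*Then there is an odd partition with at least $m/(20K)$ classes, each of at least $K$ nodes, such that $Q$ enforces no odd union of classes.*

*Proof.* Let $g$ be the largest odd integer not exceeding $m/(10K)$. Choose $g$ disjoint $K$-sets at random, and let the other nodes form one further class. This is an odd partition with $g+1\ge m/(20K)$ classes.

Complementary sets define the same cut, so it is enough to consider unions of an odd number $j$ of the $K$-sets. Each such union is a uniformly random set of $jK$ nodes.

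Put $u_j=m/(jK)\ge10$. There are $\binom gj\le u_j^j$ unions of $j$ sets. By Lemma 4.3, the probability that one of them is enforced is at most

$$
2ms\,u_j^{\,j-\alpha jK/4}\ \le\ 2ms\,(u_j^j)^{-\alpha K/8}\ \le\ 2ms\,(m/K)^{-\alpha K/8}.
$$

The last step holds because $u_j^j$ increases with $j$ while $u_j\ge e$. By (3), the sum over $j$ is less than 1. ∎

**Theorem 4.5.** *There is an absolute constant $A$ with the following property. Suppose that a method of size $s=n^d$, $d\ge1$, uses odd cut relaxations and succeeds in $r\ge1$ rounds with an exact solver. Then*

$$
n<(A\log s)^r\qquad\text{and}\qquad n<(Ad)^{2r}.
$$

*Proof.* Consider round $t$, with $Q_t=Q(\mathcal F)$, and let $m$ be the number of classes of $\Pi_{t-1}$. If (3) holds, apply Lemma 4.4 to $Q_t/\Pi_{t-1}$. This gives a coarser odd partition $\Pi_t$ with at least $m/(20K)$ classes, each of at least three nodes. No member of $\mathcal F$ is a union of its classes.

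Give each edge within a class $B$ of $\Pi_t$ the value $1/(|B|-1)$, and all other edges the value 0. The resulting point $x_t$ satisfies the degree equations. Every $U\in\mathcal F$ splits some class $B$, so

$$
x_t(\delta(U))\ge\frac{|B\cap U|\,|B\setminus U|}{|B|-1}\ge1 .
$$

Thus $x_t\in Q_t$ and $x_t(\delta(\Pi_t))=0$. If (3) holds in all $r$ rounds, Observation 4.1 gives a contradiction. Note that $m\ge n/(20K)^{t-1}$ in round $t$.

First take the least odd $K\ge(16/\alpha)\log s$. If $n\ge(20K)^r$, then $m/K\ge20$ in every round, and $(m/K)^{\alpha K/8}>s^4\ge2m^2s$. Hence $n<(20K)^r$.

Next take the least odd $K\ge16(d+3)/\alpha$. If $n\ge(20K)^{2r}$, then $m/K\ge20\sqrt n$ in every round, and $(m/K)^{\alpha K/8}>n^{d+3}\ge2m^2s$. Hence $n<(20K)^{2r}$. ∎

We combine this with Corollary 3.2, applied with the largest odd $k\le d-2$.

**Corollary 4.6.** *For $5\le d\le n$ and an exact solver, the least number of rounds in which a method with odd cut relaxations of size $n^d$ can succeed is $\Theta(\log n/\log d)$. The implied constants are absolute.*

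## 5. A lower bound for arbitrary relaxations

A general relaxation can exclude the points used above without enforcing any odd set. We first show that a small relaxation leaves some odd cut almost empty. We then produce many such cuts at once.

Bounds for one relaxation and a fixed amount of violation are known [3, 12], in [12] even for semidefinite lifts; see also [19]. We need exponentially small cut values, so we give a proof. It composes a parity contradiction with a two-party gadget, as Göös, Jain and Watson [9] do. The peeling in Lemma 5.1 is a variant of the decomposition into dense parts used in [10, 11].

### A correlation inequality

Let $X,Y,Z$ be finite sets, let $\ell\ge1$, and put $\lambda=10^{-5}\ell^{-3}$. Means $\bar a$ and $L^2$ norms $\|a\|$ of functions refer to the uniform measure. Suppose that for each $z\in Z$ we have a distribution $\mu_z$ on $X\times Y$ with uniform marginals, such that

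$$
|\mathbb E_{\mu_z}f(\xi)g(y)|\le\lambda\|f\|\|g\|\qquad\text{whenever }\bar f=\bar g=0. \tag{4}
$$

For $z\in Z^j$, let $\mu_z$ be the corresponding product distribution. Call $\psi:Z^j\to\mathbb R$ *locally nonnegative* if summing out any nonempty set of coordinates leaves a nonnegative function. Put

$$
\|\psi\|_1=\sum_z|\psi(z)|,\qquad \Lambda_\psi(a,b)=\sum_z\psi(z)\,\mathbb E_{\mu_z}a(\xi)b(y).
$$

**Lemma 5.1.** *Let $0\le j\le\ell$, let $\psi:Z^j\to\mathbb R$ be locally nonnegative, and let $a:X^j\to[0,1]$ and $b:Y^j\to[0,1]$. Then*

$$
\Lambda_\psi(a,b)\ \ge\ -4^{-j}\,\|\psi\|_1\sqrt{\bar a\,\bar b}.
$$

*Proof.* We use induction on $j$. The case $j=0$ follows from $ab\le\sqrt{ab}$. Let $j\ge1$, and put $W=\|\psi\|_1\sqrt{\bar a\bar b}$ and $\kappa=(100\ell)^2$. For $I\subseteq[j]$, write $a_I$ for the average of $a$ over the coordinates outside $I$.

By (4), the bilinear form of each coordinate is the product of the means plus a form of norm at most $\lambda$. Expanding the tensor product gives, for any functions $a$ and $b$,

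$$
\mathbb E_{\mu_z}ab=\sum_{I}R_I(z_I),\qquad R_\emptyset=\bar a\bar b,\qquad |R_I|\le\lambda^{|I|}\|a_I\|\|b_I\|. \tag{5}
$$

*Peeling.* Put $a^0=a$. Given $a^i$, choose $I_i\subseteq[j]$ and $\xi_i\in X^{I_i}$ to maximize $\kappa^{-|I|}a^i_I(\xi)$. If $I=\emptyset$ attains the maximum, stop and put $a^*=a^i$. Otherwise obtain $a^{i+1}$ by setting $a^i$ to zero on all extensions of $\xi_i$.

The support shrinks in each step, so the process stops, and no pair $(I_i,\xi_i)$ occurs twice. Let $a^{(I)}$ be the total part removed in the steps with $I_i=I$. Then

$$
a=a^*+\sum_{I\ne\emptyset}a^{(I)},\qquad a^*_I\le\kappa^{|I|}\,\overline{a^*}\quad\text{for all }I .
$$

Decompose $b$ in the same way. We have

$$
\Lambda_\psi(a,b)=\Lambda_\psi(a^*,b^*)+\sum_{I\ne\emptyset}\Lambda_\psi(a^{(I)},b)+\sum_{I\ne\emptyset}\Lambda_\psi(a^*,b^{(I)}). \tag{6}
$$

*The first term.* Apply (5) to $a^*$ and $b^*$. The marginal of $\psi$ on a proper subset $I$ is nonnegative, with total mass $\sigma=\sum_z\psi(z)\ge0$. Also $|R_I|\le(\lambda\kappa)^{|I|}\overline{a^*}\,\overline{b^*}$, where $\lambda\kappa=1/(10\ell)$. So the proper subsets together contribute at least

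$$
\sigma\,\overline{a^*}\,\overline{b^*}\,\bigl(2-(1+\lambda\kappa)^j\bigr)\ge0 .
$$

The set $I=[j]$ contributes at least $-\lambda^jW$, since $\|a^*\|^2\le\bar a$ and $\|b^*\|^2\le\bar b$.

*The other terms.* Fix $I\ne\emptyset$ and put $f=\sqrt{(a^{(I)})_I}$, a function on $X^I$. We claim that

$$
f_J\le2\kappa^{-|I\setminus J|/2}\sqrt{a_J}\qquad(J\subseteq I). \tag{7}
$$

Fix $\zeta\in X^J$ and let $u_i=a^i_J(\zeta)$, a nonincreasing sequence. The steps that contribute to $f_J(\zeta)$ are those in which $I_i=I$ and $\xi_i$ extends $\zeta$. For such a step,

$$
u_i-u_{i+1}=|X|^{-|I\setminus J|}a^i_I(\xi_i),\qquad a^i_I(\xi_i)\ge\kappa^{|I\setminus J|}u_i>0,
$$

where the inequality follows from the maximal choice. Its contribution is therefore

$$
\frac{u_i-u_{i+1}}{\sqrt{a^i_I(\xi_i)}}\ \le\ 2\kappa^{-|I\setminus J|/2}\bigl(\sqrt{u_i}-\sqrt{u_{i+1}}\bigr).
$$

Summing over these steps proves (7).

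Now apply (5) on the coordinates in $I$ to $f$ and $\sqrt{b_I}$. With (7), it gives, for every $z_I$,

$$
\mathbb E_{\mu_{z_I}}f\sqrt{b_I}\ \le\ 2(\lambda+\kappa^{-1/2})^{|I|}\sqrt{\bar a\bar b}\ \le\ 2(50\ell)^{-|I|}\sqrt{\bar a\bar b}.
$$

Each slice $\psi(z_I,\cdot)$ is locally nonnegative. Fixing $z_I,\xi_I,y_I$ and using the induction hypothesis on the remaining coordinates, we obtain

$$
\Lambda_\psi(a^{(I)},b)\ \ge\ -4^{|I|-j}\sum_{z_I}\|\psi(z_I,\cdot)\|_1\,\mathbb E_{\mu_{z_I}}f\sqrt{b_I}\ \ge\ -2\cdot4^{-j}\Bigl(\frac{0.08}{\ell}\Bigr)^{|I|}W.
$$

The same bound holds for $\Lambda_\psi(a^*,b^{(I)})$, by symmetry and $\overline{a^*}\le\bar a$. So (6) is at least

$$
-4^{-j}W\bigl((4\lambda)^j+4(e^{0.08}-1)\bigr)\ \ge\ -4^{-j}W. \qquad ∎
$$

### One almost empty cut

Let $\ell\ge3$ and $h\ge\ell^2$ be odd, and let $B$ be a set of $2h$ nodes. We choose the three sets as follows.

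- An element of $X$ is a list of $\ell-1$ distinct nodes of $B$, called *ports*, together with a perfect matching of the other nodes.
- $Y$ consists of the $h$-element subsets of $B$.
- $Z$ consists of the vectors in $\{0,1\}^{\ell-1}$ of odd weight $|z|$.

To sample from $\mu_z$, choose $\xi\in X$ uniformly. Let $y$ consist of the ports $i$ with $z_i=1$ and of $(h-|z|)/2$ uniformly chosen matching edges of $\xi$. Both marginals are uniform by symmetry.

**Lemma 5.2.** *Condition (4) holds for some odd $h=O(\ell^{12})$.*

*Proof.* Draw $y$ and $y'$ independently given $\xi$. The square of the best constant in (4) is the largest eigenvalue of the operator $g\mapsto\mathbb E[g(y')\mid y]$ on functions of mean zero. This operator commutes with the permutations of $B$.

We use the standard decomposition of $\mathbb R^Y$ into pairwise nonisomorphic irreducible modules $W_0,\dots,W_h$ of the symmetric group; see [8]. Here $W_0$ consists of the constants. For distinct nodes $u_1,w_1,\dots,u_j,w_j$, the module $W_j$ contains

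$$
g_j(y)=\prod_{i=1}^j\bigl(y(u_i)-y(w_i)\bigr),
$$

where sets are identified with their indicators. The operator acts as a scalar on each $W_j$. Fix a set $y$ containing all $u_i$ and no $w_i$. The eigenvalue on $W_j$ is then $\mathbb E[g_j(y')\mid y]$.

Put $D=2|y\cap y'|-h$. The number of matching edges common to $y$ and $y'$ is hypergeometric, with mean $h/4+O(\ell)$ and variance at most $h$. Hence $\mathbb ED^2=O(h)$. Given $y$ and $D$, the sets $y'\cap y$ and $y'\setminus y$ are independent uniform subsets of $y$ and $B\setminus y$, of sizes $(h\pm D)/2$.

Reveal the pairs $(y'(u_i),y'(w_i))$ in order. For $i\le\sqrt h$, given $D$ and the earlier pairs, the two entries are independent with means $1/2+O((|D|+\sqrt h)/h)$.

If $1\le j\le\sqrt h$, averaging the last factor shows that the eigenvalue is $O(h^{-1/2})$.

If $j>\sqrt h$, the product vanishes unless each of the first $\lfloor\sqrt h\rfloor$ pairs has unequal entries. For large $h$ and $|D|\le h/4$, both means lie in $[1/4,3/4]$, so each of these events has conditional probability at most $5/8$. Since $\Pr(|D|>h/4)=O(1/h)$, the eigenvalue is again $O(h^{-1/2})$.

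The best constant in (4) is thus $O(h^{-1/4})$, which proves the lemma. ∎

Fix such an $h$ and put $q=2h\ell=O(\ell^{13})$. Call a set of $q/2$ nodes of $K_q$ *balanced*. Balanced sets are odd.

**Proposition 5.3.** *Let $Q\supseteq P(q)$ be a polyhedron of size at most $S$. If $x(\delta(U))\ge\varepsilon>0$ is valid for $Q$ for every balanced $U$, then $\varepsilon\le(S+1)\,q\,2^{-\ell}$.*

*Proof.* Split the nodes into $\ell$ copies of $B$, and label the ports of copy $v$ by the elements of $[\ell]\setminus\{v\}$. An element $\xi\in X^\ell$ defines a perfect matching $M(\xi)$: take the matchings within the copies, and join port $u$ of copy $v$ to port $v$ of copy $u$. An element $y\in Y^\ell$ defines the balanced set $U(y)=\bigcup_v y_v$. On the support of $\mu_z$,

$$
|M(\xi)\cap\delta(U(y))|=w(z),\qquad\text{where } w(z)=\#\bigl\{\{u,v\}: z_u(v)\ne z_v(u)\bigr\}.
$$

For $I\subsetneq[\ell]$, define a distribution $D_I$ on $Z^\ell$. Choose a uniform 0/1 labelling of the edges of $K_\ell$ subject to having odd sum at every node of $I$. For $v\in I$, let $z_v$ list the labels at $v$. Choose the other $z_v$ independently and uniformly from $Z$.

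For $v\in I$, the distributions $D_I$ and $D_{I\setminus\{v\}}$ agree after $z_v$ is summed out. To see this, flip the label of a fixed edge from $v$ to a node outside $I$. This changes the parity at $v$ and leaves the labels at the nodes of $I\setminus\{v\}$ unchanged. Now put

$$
\psi=\sum_{I\subsetneq[\ell]}(-1)^{\ell-1-|I|}D_I .
$$

When $z_v$ is summed out, the terms cancel in pairs, except for $D_{[\ell]\setminus\{v\}}$. Thus $\psi$ is locally nonnegative, has total mass 1, and satisfies $\|\psi\|_1\le2^\ell$. Since $\ell\ge3$, its marginal on two coordinates $u,v$ is supported on $z_u(v)=z_v(u)$. Hence $\sum_z\psi(z)w(z)=0$.

By Farkas' lemma, as in [17], the slack of a valid inequality is a nonnegative constant plus a nonnegative combination of the slacks in an extended formulation. Fixing a preimage of each perfect matching, we get

$$
|M(\xi)\cap\delta(U(y))|-\varepsilon=q\sum_{i=0}^{S}a_i(\xi)b_i(y)
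$$

with nonnegative $a_i$ and $b_i$. Each product $a_i(\xi)b_i(y)$ is at most 1 for all $\xi$ and $y$, so we can scale both factors into $[0,1]$. Taking the expectation under $\mu_z$, summing against $\psi$ and applying Lemma 5.1 gives $-\varepsilon\ge-(S+1)\,q\,4^{-\ell}2^\ell$. ∎

### Many almost empty cuts

The next lemma replaces a random matching by a random odd cut at almost no loss of probability. It applies to polyhedra that contain only some of the matchings, which is what allows us to use it repeatedly.

**Lemma 5.4.** *For every integer $s\ge2$ there is a number $q=O(\log^{13}s)$ as above with the following property. Let $R$ be a polyhedron of size at most $2s$ in the nonnegative orthant of the edge space of $K_q$. Say that $R$ admits $U$ if some $x\in R$ has $x(\delta(U))\le s^{-2}$. For a uniform perfect matching $M$ and a uniform balanced set $U$,*

$$
\Pr(R\text{ admits }U)\ \ge\ \Pr(\chi^M\in R)-1/s .
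$$

*Proof.* Suppose that the inequality fails. Take $T=2q^2s^2$ copies $R_1,\dots,R_T$ of $R$ under independent random permutations of the nodes.

The permutations act transitively on perfect matchings and on balanced sets. By Hoeffding's inequality, the fraction of copies containing a given matching falls short of its mean by $1/(2s)$ or more with probability at most $e^{-q^2}$. The same bound holds for an excess in the fraction admitting a given balanced set.

There are fewer than $e^{q^2}$ matchings and sets together. So we can choose the copies and an integer $\tau$ such that every perfect matching lies in at least $\tau$ copies, while every balanced set is admitted by at most $\tau-1$.

Let $Q$ be the projection onto $x$ of the system

$$
x\ge x^i,\qquad x^i\in\theta_iR_i,\qquad 0\le\theta_i\le1\quad(i=1,\dots,T),\qquad\sum_i\theta_i=\tau .
$$

Here $x^i\in\theta_iR_i$ stands for an extended formulation of $R_i$ with its right-hand sides multiplied by $\theta_i$. The size of $Q$ is at most $S=T(2s+q^2+2)$. It contains each perfect matching: take $\theta_i=1$ for $\tau$ copies containing it, and set the variables of the other copies to zero.

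For any solution and any balanced $U$, the copies that do not admit $U$ have total weight at least 1. One of them has $\theta_i\ge1/T$, so $x(\delta(U))\ge1/(Ts^2)$. Proposition 5.3 now gives

$$
2^\ell\le(S+1)\,q\,T s^2 .
$$

The right-hand side is bounded by a fixed polynomial in $s$ and $\ell$. So this is false for a suitable odd $\ell=O(\log s)$. ∎

**Theorem 5.5.** *There is an absolute constant $A$ with the following property. Let $s\ge n$ be an integer. If a method of size $s$, with arbitrary relaxations, succeeds in $r\ge1$ rounds with accuracy $1/s$, then*

$$
n<(A\log s)^{13r}.
$$

*In particular, polynomial size and inverse polynomial accuracy require $\Omega(\log n/\log\log n)$ rounds.*

*Proof.* Take $q$ from Lemma 5.4 and suppose that $n\ge q^r$. In round $t$, let $Q=Q_t/\Pi_{t-1}$, a relaxation on $m\ge q$ nodes. Choose $g=\lfloor m/q\rfloor<s$ disjoint groups of $q$ nodes, and fix a perfect matching $M_0$ of the leftover nodes. In each group $j$, independently choose a uniform perfect matching $M_j$ and a uniform balanced set $U_j$.

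We use a hybrid argument. For $0\le i\le g$, let $\mathcal E_i$ be the event that some $x\in Q$ satisfies the following conditions.

- It agrees with $\chi^{M_0}$ on all edges that are not within a group.
- In each group $j>i$, it agrees with $\chi^{M_j}$.
- In each group $j\le i$, it has $x(\delta(U_j))\le s^{-2}$.

Since $Q\supseteq P(m)$, the event $\mathcal E_0$ is certain.

For $i\ge1$, fix the random choices outside group $i$. Impose on $Q$ all conditions of $\mathcal E_i$ except the one for group $i$, and project onto the edges of that group. The result is a nonnegative polyhedron $R$ of size at most $s+g\le2s$. The event $\mathcal E_{i-1}$ says that $\chi^{M_i}\in R$, and $\mathcal E_i$ says that $R$ admits $U_i$. By Lemma 5.4 and averaging,

$$
\Pr(\mathcal E_i)\ge\Pr(\mathcal E_{i-1})-1/s .
$$

Therefore $\Pr(\mathcal E_g)>0$. Fix an outcome in $\mathcal E_g$. Split each group into $U_j$ and its complement, and add the leftover nodes, whose number is even, to $U_1$. This odd partition has $2g\ge m/q$ classes, and some point of $Q$ has total value at most $g/s^2\le1/s$ between them.

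Undoing the contraction gives a coarser odd partition $\Pi_t$ and a point $x_t\in Q_t$ with $x_t(\delta(\Pi_t))\le1/s$. The number of classes drops by a factor of at most $q$ in each round, so the construction lasts $r$ rounds. This contradicts Observation 4.1. Hence $n<q^r$. ∎

## Concluding remarks

### The model

Both inclusions in $P(n)\subseteq Q\subseteq\mathbb R^E_+$ are needed. If the first is dropped, the single point $(2,4,8,\dots)$ reveals a 0/1 cost vector through its value. If the second is dropped, the box $\prod_i[-2^i,1]$ does the same. Some restriction on access to $c$ is also needed, since the active constraints at an optimal matching give an exact relaxation in one round [7].

### Ties

The solver in Theorem 4.5 chooses among several optimal solutions. If arbitrary nonnegative integer costs are allowed, the same bounds hold even when the solver reports the whole optimal face.

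Use $c=\sum_{t=1}^r\omega_t\chi^{\delta(\Pi_t)}$, with $\omega_t$ chosen once $Q_t$ and $\Pi_t$ are known. Take $\omega_t$ so large that every vertex of $Q_t$ with $x(\delta(\Pi_t))>0$ costs more than the point $x_t$ of the proof. All later terms of $c$ are nonnegative and vanish on the face $x(\delta(\Pi_t))=0$.

The optimal face and value in round $t$ then do not depend on the later choices. Increasing $\omega_r$ changes no answer, whereas $\operatorname{opt}(c)\ge\omega_r$.

### Open problems

Theorem 5.5 does not cover exact solvers. For polynomial size it also leaves a factor $\log\log n$ between the lower and upper bounds. Both gaps are closed here only for odd cut relaxations. It remains to decide whether the term $\log C$ in the number of rounds is necessary, or whether $O(\log n)$ compact relaxations suffice for all costs.
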